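# Stationarity for Mathematical Programs with Switching Constraints under a Dimension-Free Constraint Qualification with a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract** Mathematical programs with switching constraints arise from discretized control problems, so their size grows as the mesh is refined. We study such programs in Hilbert spaces, with continuously differentiable data, finitely many inequalities and at most countably many switching constraints. From the first derivatives at a feasible point we assign a leverage to each degenerate switching constraint. This presupposes regularity of the remaining constraints. If the supremum of the leverages is less than 1/2, then a local minimizer is Mordukhovich stationary, with a multiplier estimate that involves no dimension. A strong form of the condition gives strong stationarity, although the tailored Abadie condition may fail. When at most k of r functions may be nonzero and all of them vanish at the point, the threshold is k²/(k+1). For countably many constraints it is optimal for every k. The proofs rest on a selection theorem of Kadison–Singer type, which also gives the optimal smallest-eigenvalue counterpart of the Marcus–Spielman–Srivastava theorem for traces below 1/2.

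**Keywords** Mathematical program with switching constraints · Constraint qualification · Stationarity · Interlacing polynomials

**Mathematics Subject Classification** 90C30 · 90C46 · 90C48 · 42C15

## 1 Introduction

A switching constraint allows at most one of two functions to be nonzero. The mathematical program with switching constraints (MPSC) was introduced in Mehlitz (2020). Its leading application is discretized switching control; see Zuazua (2011) for the control problem. Local minimizers are strongly (S-) stationary under MPSC LICQ and Mordukhovich (M-) stationary under MPSC MFCQ (Mehlitz, 2020). Li & Guo (2023) obtained M-stationarity under constant rank and normality conditions, the weakest being MPSC RCPLD and MPSC quasi-normality. Error bounds and second-order conditions followed in Liang & Ye (2021), Xu & Ye (2022) and Chen et al. (2024). For complementarity constraints in Banach spaces, strong stationarity is known under surjectivity assumptions of LICQ type (Wachsmuth, 2015).

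The constant rank and normality conditions restrict each of the exponentially many branches of the problem, and they do not control the multipliers as the mesh is refined. Yet the proof of Li & Guo (2023, Theorem 3.1) shows that M-stationarity needs only one branch. We therefore ask when some branch is regular with a constant independent of the size of the problem.

In this paper, we answer this question in terms of one number per degenerate constraint, its leverage. Abnormal multipliers are permitted, provided they are spread thinly over the switching constraints. Leverages uniformly below an explicit threshold give a uniformly regular branch, and hence M-stationarity of local minimizers. The strong form of the condition gives S-stationarity (Theorem 4.1). The threshold is 1/2 for ordinary switching constraints, and k²/(k+1) when k more functions may become nonzero. At the threshold, a problem with countably many constraints can have a minimizer that is not even weakly stationary (Theorem 4.2).

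We use the interlacing method of Marcus et al. (2015) and a lower barrier in the spirit of Batson et al. (2012). The closest result is Bownik et al. (2019, Theorem 1.5). It implies our Corollary 3.1 for two-point distributions, and so already yields a regular branch for pairs in the setting of Proposition 4.1. Other selection theorems appear in Bownik & Londner (2019), Bownik (2024) and Chen & Liu (2026). We know of no earlier source for the threshold for general k, for its optimality, or for the unrestricted extra coordinate in Theorem 3.1. That coordinate carries the objective and produces S-stationarity. We do not give an efficient algorithm for finding the branch.

Section 2 fixes the setting and lists known tools. Section 3 proves the selection theorem. Section 4 treats the constraint qualification, its relation to earlier ones, and its sharpness.

## 2 Preliminaries

All Hilbert spaces are real. A bounded self-adjoint operator $M$ is *coercive* if $M\succeq\gamma I$ for some $\gamma>0$. We write
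$$c(k):=\frac{k^2}{k+1}.$$

Let $E,Y$ be Hilbert spaces, $T$ a finite or countable set, and $1\le k<r$ integers. We consider
$$\min f(x)\quad\text{s.t.}\quad g(x)\le0,\quad h(x)=0,\quad |\operatorname{supp}\Phi_t(x)|\le k\quad(t\in T).\tag{1}$$
The maps $f:E\to\mathbb R$, $g:E\to\mathbb R^m$, $h:E\to Y$ and $\Phi:E\to\ell^2(T\times\{1,\dots,r\})$ are continuously Fréchet differentiable, and $\Phi_t=(\Phi_{t1},\dots,\Phi_{tr})$. The *classical case* is the finite-dimensional one with $T$ finite, $k=1$, $r=2$ and $\Phi_t=(G_t,H_t)$.

Let $\mathcal X$ be the feasible set, fix $x^*\in\mathcal X$, and let $\mathcal T_{\mathcal X}(x^*)$ be the tangent cone. Put
$$\mathcal I^g_*:=\{i:g_i(x^*)=0\},\qquad J_t:=\{j:\Phi_{tj}(x^*)=0\},$$
$$k_t:=k-|\operatorname{supp}\Phi_t(x^*)|,\qquad T_*:=\{t:k_t\ge1\}.$$
The constraints indexed by $T_*$ are *degenerate*. Multipliers $\zeta=(\lambda,\rho,\xi)$ lie in
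$$Z:=\mathbb R^{\mathcal I^g_*}\times Y\times\ell^2(\{(t,j):j\in J_t\}),$$
and $Z^+:=\{\zeta:\lambda\ge0\}$. Define the bounded operator $A:Z\to E$ by
$$A\zeta:=\sum_i\lambda_i\nabla g_i(x^*)+h'(x^*)^*\rho+\sum_{t}\sum_{j\in J_t}\xi_{tj}\nabla\Phi_{tj}(x^*).$$
Let $e_{tj}\in Z$ be the coordinate vectors. Let $\Pi$ be the orthogonal projection onto the closed span of those with $t\in T_*$.

A *branch* is a family $\beta=(\beta_t)$ with $\beta_t\subseteq J_t$ and $|\beta_t|=k_t$. It defines the problem
$$\mathrm{NLP}(\beta):\quad\min f(x)\quad\text{s.t.}\quad g(x)\le0,\quad h(x)=0,\quad\Phi_{tj}(x)=0\quad(t\in T,\ j\in J_t\setminus\beta_t).$$
The feasible set of $\mathrm{NLP}(\beta)$ contains $x^*$ and lies in $\mathcal X$. Its multiplier space is $Z_\beta:=\{\zeta:\xi_{tj}=0\text{ for }t\in T,\ j\in\beta_t\}$.

**Definition 2.1** The point $x^*$ is *weakly stationary* iff $\nabla f(x^*)+A\zeta=0$ for some $\zeta\in Z^+$. It is *M-stationary* iff such a $\zeta$ can be found in some $Z_\beta$. It is *S-stationary* iff such a $\zeta$ can be found with $\Pi\zeta=0$.

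In the classical case these are the notions of Mehlitz (2020).

**Lemma 2.1** *Suppose $\|A\zeta\|\ge\gamma\|\zeta\|$ on $Z^+\cap Z_\beta$ for some $\gamma>0$. Then the polar cone of $A(Z^+\cap Z_\beta)$ lies in $\mathcal T_{\mathcal X}(x^*)$. If $x^*$ is a local minimizer of (1), then $\nabla f(x^*)+A\zeta=0$ for some $\zeta\in Z^+\cap Z_\beta$.*

*Proof* Near $x^*$, the constraints of $\mathrm{NLP}(\beta)$ read $F(x)\in K$, where $K=\mathbb R_-^{\mathcal I^g_*}\times\{0\}\subseteq Z_\beta$ and $F'(x^*)^*=A|_{Z_\beta}$. Let $\mathbb B$ be the closed unit ball of $E$. The convex set $F'(x^*)\mathbb B-K$ is closed, since $\mathbb B$ is weakly compact. Its support function equals $\|A\zeta\|$ if $-\zeta\in Z^+$, and $+\infty$ otherwise. Hence the set contains the ball of radius $\gamma$ about the origin, and Robinson's constraint qualification holds. Under that qualification the tangent and linearized cones agree and local minimizers have multipliers (Bonnans & Shapiro, 2000, Sections 2.3 and 3.1). □

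A real polynomial is *stable* if it has no zero at which all variables have positive imaginary part. In one variable this means real-rooted. For (a)–(c) below, see Marcus et al. (2015, Sections 3 and 4) and Wagner (2011). Part (d) is the classical representation of rational Pick functions.

**Lemma 2.2**

*(a) If $C$ is symmetric and $B_i\succeq0$, then $\det(z_0I+C+\sum_iz_iB_i)$ is stable. Applying $1+\alpha\partial_{z_i}$ with $\alpha\in\mathbb R$, or fixing a variable at a real value, turns a stable polynomial into a stable or zero polynomial.*

*(b) For a square matrix $C$ and independent finitely supported random vectors $V_i$,*
$$\mathbb E\det\Big(C+\sum_iV_iV_i^\top\Big)=\prod_i(1+\partial_{z_i})\det\Big(C+\sum_iz_i\,\mathbb EV_iV_i^\top\Big)\Big|_{z=0}.$$

*(c) Suppose all convex combinations of finitely many monic polynomials of equal degree are real-rooted. Then, for each such combination, one of the polynomials has largest root at most that of the combination.*

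*(d) A real rational function with nonnegative imaginary part on the upper half-plane has the form $a+b\tau-\sum_iw_i/(\tau-\tau_i)$, where $b,w_i\ge0$ and the $\tau_i\in\mathbb R$ are its poles.*

## 3 Selections

In this section, we first solve an extremal problem in one variable and then lift it to matrices.

For $\delta>0$, let $\mathcal P_\delta$ consist of all finite products $\prod_i(1+x_i\tau)$ with $x_i\ge0$ and $\sum_ix_i\le\delta$.

**Definition 3.1** Let $k\ge1$ be an integer and $\delta,\alpha>0$. The triple $(k,\delta,\alpha)$ is *admissible* iff the linear functional
$$\mathcal L(q):=\Big(1+\alpha\frac{d}{d\tau}\Big)^kq\,\Big|_{\tau=-1}$$
satisfies $\mathcal L(\tau q)\ge0$ for every $q\in\mathcal P_\delta$.

**Lemma 3.1** *If $0<\delta<c(k)$, then $(k,\delta,\alpha)$ is admissible for some $\alpha$. For $k=1$ one can take $\alpha=(1-\delta)/(1-2\delta)$.*

*Proof* Let $k=1$ and $q\in\mathcal P_\delta$. Then $q(-1)>0$ and $q'(-1)/q(-1)=\sum_ix_i/(1-x_i)\le\delta/(1-\delta)$. Thus
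$$\mathcal L(\tau q)=-q(-1)+\alpha\big(q(-1)-q'(-1)\big)\ge q(-1)\Big(-1+\alpha\frac{1-2\delta}{1-\delta}\Big)=0.$$

For general $k$ we use a symmetrization argument as in Hoeffding (1956). Fix the number of factors. The function $F(x):=\mathcal L(\tau\prod_i(1+x_i\tau))$ is symmetric and affine in each variable. Among its minimizers on $\{x\ge0:\sum_ix_i\le\delta\}$, take one with the fewest positive coordinates.

Suppose two positive coordinates $x_1,x_2$ differ. When their sum and the other coordinates are fixed, $F$ has the form $a+bx_1x_2$. Minimality forces $b=0$, so the two coordinates can be merged, a contradiction. Likewise, if $0<\sum_ix_i<\delta$, then $F$ is constant in a positive coordinate, which can be set to zero. It therefore suffices to treat
$$q_0:=1,\qquad q_n:=(1+\delta\tau/n)^n\quad(n\ge1).$$

Put $a_{n,i}:=(\tau q_n)^{(i)}(-1)$, so that $\mathcal L(\tau q_n)=\sum_{i=0}^k\binom ki a_{n,i}\alpha^i$. For each of the finitely many $n<k$, this polynomial in $\alpha$ has degree $n+1$ and a positive leading coefficient. For $n\ge k$,
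$$a_{n,k}=\frac{n!}{(n-k+1)!}\Big(\frac\delta n\Big)^{k-1}\Big(1-\frac\delta n\Big)^{n-k}\Big(k-\frac{n+1}{n}\delta\Big)>0,$$
because $\delta<k^2/(k+1)$. As $n\to\infty$, each $a_{n,i}$ tends to $(\tau e^{\delta\tau})^{(i)}(-1)$. For $i=k$ this limit is $\delta^{k-1}(k-\delta)e^{-\delta}>0$. So $\inf_{n\ge k}a_{n,k}>0$ and the other coefficients are bounded. Hence one sufficiently large $\alpha$ works for all $n$. □

**Lemma 3.2** *Let $(k,\delta,\alpha)$ be admissible. Let $q$ be real-rooted and positive on $[0,\infty)$, with $q'(0)\le\delta q(0)$. Let $p$ be a real polynomial with $\operatorname{Im}(p/q)\ge0$ on the upper half-plane. Then*
$$\mathcal L(q)>0\qquad\text{and}\qquad\frac{\mathcal L(p)}{\mathcal L(q)}\ge\frac{p(0)}{q(0)}.$$

*Proof* Divide $p$ and $q$ by $q(0)$. Then $q=\prod_i(1+x_i\tau)\in\mathcal P_\delta$ with all $x_i>0$. The identity
$$q=1+\sum_ix_i\tau\prod_{j<i}(1+x_j\tau)$$
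gives $\mathcal L(q)\ge\mathcal L(1)=1$. By Lemma 2.2(d), there are $b,b_i\ge0$ with
$$p-p(0)q=b\,\tau q+\sum_ib_i\,\tau\frac{q}{1+x_i\tau}.$$
Each $q/(1+x_i\tau)$ belongs to $\mathcal P_\delta$, so $\mathcal L$ is nonnegative on the right-hand side. □

In the next theorem, no bound is imposed on the last coordinates $\omega_t$.

**Theorem 3.1** *For $t=1,\dots,l$, let $(k_t,\delta_t,\alpha_t)$ be admissible, and let $V_t=(v_t,\omega_t)$ be a finitely supported random vector in $\mathbb R^d\times\mathbb R$ with $\mathbb E\|v_t\|^2\le\delta_t$. Then there are vectors $V_{t1},\dots,V_{tk_t}$ in the support of $V_t$, not necessarily distinct, such that for all $(y,s)\in\mathbb R^d\times\mathbb R$,*
$$\sum_t\mathbb E\langle V_t,(y,s)\rangle^2\le\|y\|^2+\sum_t\alpha_t\sum_{i=1}^{k_t}\langle V_{ti},(y,s)\rangle^2.\tag{2}$$

*Proof* Let $B_t:=\mathbb EV_tV_t^\top$ and $B_0:=\operatorname{diag}(I_d,0)$, and let $e$ be the last coordinate vector. Define polynomials $p_0,q_0$ in $z_0,\dots,z_l$ by
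$$\det\Big(z_0I+B_0+\sum_{t=1}^lz_tB_t+\eta ee^\top\Big)=p_0+\eta q_0.$$
Thus $q_0=\det C(z)$, where $C(z):=(1+z_0)I_d+\sum_tz_t\,\mathbb Ev_tv_t^\top$.

Let $\mathcal L_n$ be the functional of the $n$th triple, acting on the variable $z_n$. Put $p_n:=\mathcal L_np_{n-1}$ and $q_n:=\mathcal L_nq_{n-1}$. By Lemma 2.2(a), each of $q_n$ and $p_n+\eta q_n$ is stable or zero. We claim that, whenever $z_0,z_{n+1},\dots,z_l\ge0$,
$$q_n>0,\qquad\partial_{z_t}q_n\le\delta_tq_n\quad(t>n),\qquad p_n\ge z_0q_n.\tag{3}$$

For $n=0$ we have $C(z)\succeq I_d$. Hence $q_0>0$ and
$$\partial_{z_t}q_0/q_0=\mathbb E\,v_t^\top C(z)^{-1}v_t\le\delta_t.$$
Moreover, $p_0/q_0$ is a Schur complement of a matrix $\succeq z_0I$, so it is at least $z_0$.

Assume (3) for $n-1$. Let $q:=q_{n-1}$, and let $p$ be either $p_{n-1}$ or $-\partial_{z_t}q_{n-1}$ with $t>n$. Then $\operatorname{Im}(p/q)\ge0$ when all variables lie in the upper half-plane. In the first case, this holds because $\eta=-p/q$ is a zero of the stable polynomial $p+\eta q$. In the second case, $p/q$ is a sum of terms $-1/(z_t-a)$ with $\operatorname{Im}a\le0$.

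Now fix $z_0,z_{n+1},\dots,z_l\ge0$ and regard $p,q$ as polynomials in $\tau=z_n$. Then $q$ is real-rooted, positive on $[0,\infty)$, and satisfies $q'(0)\le\delta_nq(0)$. By continuity, $\operatorname{Im}(p/q)\ge0$ for $\operatorname{Im}\tau>0$. Since $\mathcal L_n$ commutes with $\partial_{z_t}$, Lemma 3.2 gives
$$q_n>0,\qquad p_n/q_n\ge z_0,\qquad-\partial_{z_t}q_n/q_n\ge-\delta_t.$$
This proves (3). In particular, $p_l$ has no positive root.

Let the $V_{ti}$ be mutually independent, with $V_{ti}$ distributed as $V_t$, and put
$$N:=B_0-\sum_{t=1}^lB_t+\sum_{t=1}^l\alpha_t\sum_{i=1}^{k_t}V_{ti}V_{ti}^\top.$$
By Lemma 2.2(b), $p_l(z_0)=\mathbb E\det(z_0I+N)$. By parts (a) and (b), this expectation stays real-rooted when the laws of the $V_{ti}$ are replaced by arbitrary finitely supported laws, with the $B_t$ kept fixed. Part (c) therefore lets us fix the $V_{ti}$ one at a time without increasing the largest root. For the resulting outcome, $\det(z_0I+N)$ has no positive root. Hence $N\succeq0$, which is (2). □

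For independent finitely supported random vectors with $\sum_t\mathbb Ev_tv_t^\top=I$ and $\mathbb E\|v_t\|^2\le\delta$, Marcus et al. (2015) found an outcome with $\sum_tv_tv_t^\top\preceq(1+\sqrt\delta)^2I$. The following is the lower counterpart. Theorem 4.2 shows that it is optimal.

**Corollary 3.1** *Let $v_1,\dots,v_l$ be independent finitely supported random vectors in $\mathbb R^d$ with $\sum_t\mathbb Ev_tv_t^\top=I$ and $\mathbb E\|v_t\|^2\le\delta<1/2$. Then some outcome satisfies*
$$\sum_tv_tv_t^\top\succeq\big(\sqrt{1-\delta}-\sqrt\delta\big)^2I.$$

*Proof* Let $b:=\delta+\sqrt{\delta(1-\delta)}$, so that $\delta/b<1/2$. Apply Theorem 3.1 to $(v_t/\sqrt b,0)$ with $k_t=1$ and
$$\alpha=\frac{1-\delta/b}{1-2\delta/b}=\frac{\sqrt{1-\delta}}{\sqrt{1-\delta}-\sqrt\delta}.$$
This gives $I\preceq bI+\alpha\sum_tv_tv_t^\top$, and $(1-b)/\alpha$ is the stated constant. □

## 4 Constraint Qualifications

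We return to problem (1) and the notation of Section 2.

### 4.1 A leverage condition for M- and S-stationarity

**Definition 4.1** Let $\theta>0$. The *leverage condition* holds at $x^*$ with constant $\theta$ iff there are $\sigma>0$ and a coercive operator $M$ on $Z$ such that
$$\langle M\zeta,\zeta\rangle\le\|A\zeta\|^2+\sigma^2\|\Pi\zeta\|^2\qquad(\zeta\in Z^+),\tag{4}$$
$$\ell_t:=\sigma^2\sum_{j\in J_t}\langle M^{-1}e_{tj},e_{tj}\rangle\le\theta\,c(k_t)\qquad(t\in T_*).\tag{5}$$
It is *strong* iff $M=A^*A+\sigma^2\Pi$. We say that *(strong) MPSC LevCQ* holds iff the (strong) leverage condition holds with some $\theta<1$.

We call $\ell_t$ the leverage of constraint $t$. For $k=1$, MPSC LevCQ requires $\sup_t\ell_t<1/2$. In finite dimensions and for a given $\sigma$, the strong form is checked by one matrix inversion.

**Lemma 4.1** *Let $M$ be coercive and satisfy (5), and let $\zeta^0\in Z$. Then some branch $\beta$ satisfies*
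$$\sigma^2\|\Pi\zeta\|^2\le\theta\,\langle M(\zeta-s\zeta^0),\zeta-s\zeta^0\rangle\qquad(\zeta\in Z_\beta,\ s\in\mathbb R).\tag{6}$$

*Proof* Let $T_n$ be increasing finite sets with union $T_*$, and let $\theta_n:=\theta+1/n$. For $t\in T_n$, choose $j$ uniformly in $J_t$ and put
$$V_t:=\sigma\sqrt{|J_t|/\theta_n}\,\big(M^{-1/2}e_{tj},\ \langle\zeta^0,e_{tj}\rangle\big).$$
Then $\mathbb E\|v_t\|^2=\ell_t/\theta_n<c(k_t)$. Lemma 3.1 and Theorem 3.1 apply in the span of the finitely many possible vectors $v_t$. By orthogonal projection, (2) extends to all $y\in Z$.

For $y=M^{1/2}(\zeta-s\zeta^0)$ we have
$$\langle V_t,(y,s)\rangle=\sigma\sqrt{|J_t|/\theta_n}\;\xi_{tj}.$$
Let $\beta_t^n\subseteq J_t$ be a set of size $k_t$ containing the selected indices. Then (2) gives
$$\sigma^2\sum_{t\in T_n}\sum_{j\in J_t}\xi_{tj}^2\le\theta_n\langle M(\zeta-s\zeta^0),\zeta-s\zeta^0\rangle\tag{7}$$
whenever $\xi_{tj}=0$ for all $t\in T_n$ and $j\in\beta^n_t$.

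Along a diagonal subsequence, each $\beta_t^n$ is eventually equal to some $\beta_t$. Put $\beta_t:=\emptyset$ for $t\notin T_*$. If $\zeta\in Z_\beta$ and $\Pi\zeta$ has finite support, then (7) applies for all large $n$ in the subsequence, and (6) follows. Such $\zeta$ are dense in $Z_\beta$. □

**Theorem 4.1** *Let MPSC LevCQ hold at $x^*\in\mathcal X$ with data $\sigma$, $M$ and $\theta<1$.*

*(i) There is a branch $\beta$, independent of $f$, such that*
$$\|A\zeta\|^2\ge(1-\theta)\langle M\zeta,\zeta\rangle\qquad(\zeta\in Z^+\cap Z_\beta).\tag{8}$$
*If $x^*$ is a local minimizer of (1), then it is M-stationary with a multiplier satisfying*
$$\langle M\zeta,\zeta\rangle\le\frac{\|\nabla f(x^*)\|^2}{1-\theta}.$$

*(ii) Suppose the condition is strong. If $x^*$ is a local minimizer, then it is S-stationary, with the same multiplier bound. Whether or not $x^*$ is a minimizer,*
$$\inf_{\zeta\in Z^+,\ \Pi\zeta=0}\|\nabla f(x^*)+A\zeta\|\le\Big(1+\frac{\|A\|}{\sigma}\sqrt{\frac{\theta}{1-\theta}}\Big)\sup_{d\in\mathcal T_{\mathcal X}(x^*),\ \|d\|\le1}\langle-\nabla f(x^*),d\rangle.\tag{9}$$

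*Proof* (i) Apply Lemma 4.1 with $\zeta^0=0$. Inserting (6) into (4) gives (8). Since $M$ is coercive, Lemma 2.1 provides, at a local minimizer, a multiplier $\zeta\in Z^+\cap Z_\beta$. The bound follows from (8) and $A\zeta=-\nabla f(x^*)$.

(ii) The nonnegative quadratic function
$$Q(\zeta):=\|\nabla f(x^*)+A\zeta\|^2+\sigma^2\|\Pi\zeta\|^2$$
is minimized at $\zeta^0:=-M^{-1}A^*\nabla f(x^*)$. Hence $\langle M(\zeta-\zeta^0),\zeta-\zeta^0\rangle\le Q(\zeta)$. Take the branch of Lemma 4.1 for this $\zeta^0$. The choice $s=0$ gives (8) again. The choice $s=1$ gives $\sigma^2\|\Pi\zeta\|^2\le\theta Q(\zeta)$, that is,
$$\sigma^2\|\Pi\zeta\|^2\le\frac{\theta}{1-\theta}\|\nabla f(x^*)+A\zeta\|^2\qquad(\zeta\in Z_\beta).\tag{10}$$
At a local minimizer, the multiplier from Lemma 2.1 therefore has $\Pi\zeta=0$.

By Lemma 2.1 and Moreau's decomposition, the supremum in (9) is at least
$$\inf_{\zeta\in Z^+\cap Z_\beta}\|\nabla f(x^*)+A\zeta\|.$$
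Replacing such a $\zeta$ by $\zeta-\Pi\zeta$ increases this norm by at most $\|A\|\|\Pi\zeta\|$. Now (10) gives (9). □

### 4.2 Control structure and relations with other conditions

We say that (1) has *control form* if $E=\ell^2(T\times\{1,\dots,r\})\times E_0$, $x=(u,w)$, $\Phi(x)=u$, and there are no inequalities. Let $a_{tj}:=\partial h(x^*)/\partial u_{tj}\in Y$. Define the Gramian $W$ by
$$\langle W\rho,\rho\rangle:=\|h_w'(x^*)^*\rho\|^2+\sum_{(t,j):\ t\in T_*\text{ or }j\notin J_t}\langle a_{tj},\rho\rangle^2.$$
Coercivity of $W$ means that the linearized equations are controllable once the degenerate switching constraints are dropped.

**Proposition 4.1** *Let (1) have control form with $W$ coercive, and put*
$$\delta_t:=\sum_{j\in J_t}\langle W^{-1}a_{tj},a_{tj}\rangle.$$
*Then the strong leverage condition holds with every positive $\theta>\sup_{t\in T_*}\delta_t/c(k_t)$.*

*Proof* Let $M:=A^*A+\sigma^2\Pi$ and $b_{tj}:=\langle a_{tj},\rho\rangle$. For $j\in J_t$, put $\xi'_{tj}:=\xi_{tj}+b_{tj}/(1+\sigma^2)$ if $t\in T_*$, and $\xi'_{tj}:=\xi_{tj}+b_{tj}$ otherwise. The identity
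$$(b+\xi)^2+\sigma^2\xi^2=(1+\sigma^2)\Big(\xi+\frac b{1+\sigma^2}\Big)^2+\frac{\sigma^2b^2}{1+\sigma^2}$$
gives
$$\langle M\zeta,\zeta\rangle\ge\frac{\sigma^2}{1+\sigma^2}\langle W\rho,\rho\rangle+\|\xi'\|^2.$$
The map $(\rho,\xi)\mapsto(\rho,\xi')$ has a bounded inverse, so $M$ is coercive. For $t\in T_*$, the Cauchy–Schwarz inequality gives
$$\xi_{tj}^2\le\big(1+\sigma^{-2}\langle W^{-1}a_{tj},a_{tj}\rangle\big)\langle M\zeta,\zeta\rangle.$$
Since $\langle M^{-1}e_{tj},e_{tj}\rangle=\sup_{\zeta\ne0}\xi_{tj}^2/\langle M\zeta,\zeta\rangle$, we get $\ell_t\le r\sigma^2+\delta_t$. As $c(k_t)\ge1/2$ on $T_*$, a small $\sigma$ gives (5). □

For example, suppose a family of discretizations with step $\Delta$ satisfies $W\succeq\gamma I$ and $\|a_{tj}\|^2\le C\Delta$. Then $\delta_t\le rC\Delta/\gamma$. So strong MPSC LevCQ holds on all sufficiently fine meshes, however many equations there are.

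In the classical case, MPSC MFCQ says that $\|A\zeta\|^2\ge\gamma\|\zeta\|^2$ on $Z^+$ for some $\gamma>0$. Taking $M=\gamma I$ and a small $\sigma$ gives MPSC LevCQ. MPSC LICQ says that $A^*A\succeq\gamma I$, which gives the strong form. The converse implications fail.

**Example 4.1** Let $l\ge3$ and consider, at the origin,
$$h(u,v):=\sum_{t=1}^l(u_t+v_t^2)=0,\qquad u_tv_t=0\quad(t=1,\dots,l).$$
Here $W=l$ and $\delta_t=1/l<1/2$, so strong MPSC LevCQ holds.

The relation $\nabla h-\sum_t\nabla u_t=0$ at the origin defines an abnormal M-multiplier. At the points $u_t=-\varepsilon^3$, $v_t=\varepsilon$ with $0<\varepsilon<1$, these gradients are linearly independent, while $h>0$ and $-u_t>0$. Thus MPSC RCPLD and MPSC quasi-normality both fail. MPSC ACQ fails as well. Indeed, the direction $u=0$, $v=(1,\dots,1)$ lies in the linearized cone, but no feasible point has all $v_t\ne0$.

On the other hand, the single constraint with $G(x)=H(x)=x\in\mathbb R$ satisfies MPSC RCPLD and MPSC quasi-normality, while testing (4) with $\xi=(1,-1)$ gives $\ell_1\ge1$. So MPSC LevCQ is independent of these two conditions.

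### 4.3 Sharpness

**Theorem 4.2** *Let $1\le k<r$.*

*(i) There is a problem in control form, with $T$ countable, $f$ linear and $h$ quadratic, whose global minimizer $x^*=0$ is not weakly stationary, although $W=I$ and $\delta_t<c(k)$ for every $t$. It satisfies the strong leverage condition with every $\theta>1$.*

*(ii) For every $\varepsilon>0$ there is a finite family $(a_{tj})$ in a Euclidean space, with $\sum_{t,j}a_{tj}a_{tj}^\top=I$ and $\sum_{j=1}^r\|a_{tj}\|^2<c(k)$, such that every choice of $k$-element sets $\beta_t$ satisfies*
$$\lambda_{\min}\Big(\sum_t\sum_{j\in\beta_t}a_{tj}a_{tj}^\top\Big)\le\varepsilon.$$

*(iii) For every $\delta\in(0,1/2)$, the constant in Corollary 3.1 cannot be increased, even for two-point distributions.*

*Proof* We may assume $r=k+1$, since additional vectors $a_{tj}$ can be taken to be zero. All three parts use the following construction.

Let $\mu\in(0,1)$, and let $N$ be a positive integer such that $\mu N$ is an integer. Build a rooted tree in which nodes and blocks alternate:

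- The root node $o$ has $N$ child blocks.
- Every other node has $(1-\mu)N$ child blocks.
- Every block $t$ has a parent node $\pi(t)$ and $k$ child nodes.

Let $Y$ be $\ell^2$ of the set of nodes. For $y\in Y$, identify the $k$ coordinates at the children of $t$, through a fixed isometry, with a vector $y^t\in\mathbb R^r$ whose entries sum to zero. Define $a_{tj}\in Y$ by
$$\langle a_{tj},y\rangle:=\sqrt\mu\,y^t_j+\frac{y_{\pi(t)}}{\sqrt{rN}}.$$
Then $\sum_j\langle a_{tj},y\rangle^2=\mu\|y^t\|^2+y_{\pi(t)}^2/N$. Consequently,
$$\sum_{t,j}\langle a_{tj},y\rangle^2=\|y\|^2,\qquad\sum_j\|a_{tj}\|^2=k\mu+\frac1N.\tag{11}$$

Take any sets $\beta_t=\{1,\dots,r\}\setminus\{j_t\}$. Let $\kappa\in(0,1)$ satisfy $\gamma:=k\kappa^2(1-\mu)/\mu<1$. Define $y$ recursively by $y_o:=1$ and
$$y^t_j:=-\frac{\kappa\,y_{\pi(t)}}{\sqrt{r\mu N}}\quad(j\in\beta_t),\qquad y^t_{j_t}:=\frac{k\kappa\,y_{\pi(t)}}{\sqrt{r\mu N}}.$$
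Then $\|y^t\|^2=k\kappa^2y_{\pi(t)}^2/(\mu N)$. So the squares of $y$ over the nodes of generation $n\ge1$ sum to $\gamma^n/(1-\mu)$, for every choice of $\beta$. Also $\langle a_{tj},y\rangle=(1-\kappa)y_{\pi(t)}/\sqrt{rN}$ for $j\in\beta_t$. Summing gives
$$\|y\|^2=1+\frac{\gamma}{(1-\mu)(1-\gamma)},\qquad\mathcal E_\beta(y):=\sum_t\sum_{j\in\beta_t}\langle a_{tj},y\rangle^2=\frac kr\,\frac{(1-\kappa)^2}{1-\gamma}.\tag{12}$$

(i) For rational $\varepsilon\in(0,1)$, take $\kappa:=1-\varepsilon$ and $\mu:=k\kappa/(1+k\kappa)$. Then $\gamma=\kappa$ and $\mu<k/r$. Choose $N$ so large that $k\mu+1/N<c(k)$. By (12), for every $\beta$ there is $y$ with
$$y_o=1,\qquad\mathcal E_\beta(y)\le\varepsilon.\tag{13}$$

Form the orthogonal sum of these families for $\varepsilon=16^{-n}$, $n\ge1$. Let $z$ have coordinate $2^{-n}$ at the root of the $n$th tree and vanish elsewhere. With $w\in\mathbb R$, consider
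$$\min w\quad\text{s.t.}\quad\sum_{t,j}u_{tj}a_{tj}-w^2z=0,\qquad|\operatorname{supp}u_t|\le k\quad(t\in T).$$
By (11), the constraint map is well defined and smooth. At the origin, $W=I$, $k_t=k$ and $\delta_t<c(k)$. Proposition 4.1 gives the strong leverage condition for every $\theta>1$.

If $(u,w)$ is feasible, then $u$ is supported on some branch $\beta$. Pair the equation with the vector $y$ from (13) in the $n$th tree. This gives $2^{-n}w^2\le4^{-n}\|u\|$ for all $n$, so $w=0$. Hence the origin is a global minimizer. There, all constraints have zero derivative with respect to $w$, whereas $\partial f/\partial w=1$. So the origin is not weakly stationary.

(ii) Let $P_n$ be the projection onto the nodes of generation at most $n$ in one tree. Only finitely many vectors $P_na_{tj}$ are nonzero. They satisfy the first identity in (11) on $P_nY$, and their norms have not increased. Moreover,
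$$\mathcal E_\beta(P_ny)^{1/2}\le\mathcal E_\beta(y)^{1/2}+\|y-P_ny\|,\tag{14}$$
and $\|y-P_ny\|\to0$ uniformly in $\beta$. Since $\|P_ny\|\ge1$, the claim follows from (13) applied with a smaller $\varepsilon$.

(iii) Let $k=1$. Choose a rational $\mu<\delta$ and then $N$ with $\mu+1/N\le\delta$. Let the $v_t$ be independent, with $v_t$ equal to $\sqrt2P_na_{t1}$ or $\sqrt2P_na_{t2}$ with equal probability. These vectors satisfy the hypotheses of Corollary 3.1. As $\kappa\uparrow\sqrt{\mu/(1-\mu)}$ we have $\gamma\uparrow1$, and (12) gives
$$\frac{2\mathcal E_\beta(y)}{\|y\|^2}\longrightarrow\big(\sqrt{1-\mu}-\sqrt\mu\big)^2$$
uniformly in $\beta$. Given $\varepsilon>0$, (14) therefore shows that for large $n$ every outcome satisfies
$$\lambda_{\min}\Big(\sum_tv_tv_t^\top\Big)\le\big(\sqrt{1-\mu}-\sqrt\mu\big)^2+\varepsilon.$$
Letting $\mu\uparrow\delta$ completes the proof. □

We close by collecting the implications for the classical case. The last column refers to local minimizers.
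$$\begin{array}{ccccc}\text{MPSC LICQ}&\Longrightarrow&\text{strong MPSC LevCQ}&\Longrightarrow&\text{S-stationarity}\\ \Downarrow&&\Downarrow&&\Downarrow\\ \text{MPSC MFCQ}&\Longrightarrow&\text{MPSC LevCQ}&\Longrightarrow&\text{M-stationarity}\end{array}$$
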